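\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\En}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gp}{\Gamma_{\mathrm{post}}}

\title[Tail bounds for Gaussian score regularization]{Sharp tail bounds for diffusion posterior sampling regularized by a Gaussian score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A learned posterior score can be regularized by averaging it, with weight $\alpha$, with the score of a Gaussian posterior. One motivation is to impose tail behaviour that finite training data cannot supply. We ask how much of the Gaussian tail the sampler actually inherits.

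Assuming only that the learned posterior has mass at least $p$ near the Gaussian mean, we determine the worst-case probability of a sample $R$ standard deviations away. For $\alpha<1/2$ it tends to $1-p^{1-2\alpha}$. At $\alpha=1/2$, the weight used in recent work on diffuse optical tomography, it has order $R^{-2/3}$. For $\alpha>1/2$, with diffusion noise matched to the Gaussian covariance, it equals $\exp(-(\kappa(\alpha)+o(1))R^2/2)$, where
\[
4\kappa(\alpha)=2\alpha-1-2\alpha(1-\alpha)\log\tfrac{\alpha}{1-\alpha}.
\]
In all three regimes a single outlier attains the worst-case behaviour. For unmatched noise and $\alpha>1/2$, the exponent has order $1/(1+\log\chi)$, where $\chi$ is the relative condition number of the two covariances.
\end{abstract}

\maketitle

\section{Introduction}

Score-based diffusion (SBD) models generate samples by reversing a noising process \cite{Song}. In a Bayesian inverse problem they allow the prior to be learned from examples. If the problem is severely ill-posed, the measurement cannot reject a bad example that differs from the good ones only in unobserved directions. Such protection has to come from expert knowledge.

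For diffuse optical tomography, Schneider et al.\ \cite{DOT} supply expert knowledge through the regularized score
\begin{equation}\label{eq:mix}
(1-\alpha)\,s(x,t;\mu^y)+\alpha\,s(x,t;\nu^y),\qquad 0<\alpha<1 .
\end{equation}
Here $\mu^y$ is a learned posterior, whose score is evaluated by the UCoS method \cite{UCoS}, and $\nu^y$ is a model-based Gaussian posterior. The construction adapts the Tikhonov regularization of \cite{Baptista}. The authors name tail behaviour as information that training data may miss. They show that \eqref{eq:mix} is locally close, at small times, to the score of the geometric mixture of the two posteriors, and they select $\alpha=0.5$ empirically.

By H\"older's inequality, the geometric mixture gives an event $E$ probability at most a constant times $\nu^y(E)^\alpha$. It therefore has Gaussian tails for every $\alpha>0$. This paper asks whether the sampler has them too.

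Several facts about combined scores are known, mostly from the study of guidance. Such samplers do not in general produce the geometric mixture \cite{Du,BN,Chid}, and Bradley and Nakkiran \cite{BN} computed the output for two one-dimensional Gaussians. The discrepancy has path-integral representations \cite{Skreta,JiangMa}. Azangulov et al.\ \cite[Lemma 1]{Az} found the It\^o equation for a log-likelihood ratio along the sampler. In our notation its drift has the factor $1-2\alpha$, so the special role of $\alpha=1/2$ is already visible there. Liu and Zuazua \cite{LZ} proved that mixed-score trajectories for two compactly supported laws approach a set of equilibria, and converge when the laws are finitely supported. These two papers are the closest to our work, and we use an idea from each. To our knowledge, no earlier result determines the tails of the output uniformly over the learned law.

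\subsection{Our contribution}

We allow the learned posterior to be arbitrary, except that a fixed fraction of its mass must lie near the Gaussian mean. Theorem \ref{thm:main} gives matching upper and lower tail bounds for every $\alpha$. A distant outlier is suppressed by a constant factor if $\alpha<1/2$, by the power $2/3$ of its distance if $\alpha=1/2$, and at a Gaussian rate if $\alpha>1/2$. When the noise covariance is proportional to that of $\nu^y$, we find this rate exactly. It vanishes to third order at $1/2$. The main step is an explicit supermartingale which shows, in every dimension, that no learned law is worse than a two-point law.

Theorem \ref{thm:cond} treats an ill-conditioned Gaussian posterior, the usual case in inverse problems. Two-point laws then cease to be extremal, because the narrow directions of the Gaussian can push a sample far along the support of the learned law. The resulting loss is exactly logarithmic in the condition number.

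\section{Preliminaries}

\subsection{The regularized sampler}

Consider the discretized problem $y=Ax+\epsilon$ with $x\in\R^n$ and Gaussian noise. Let $\nu^y=\N(\bar x,\Gp)$ be non-degenerate and let $\mu^y$ be compactly supported. Every compactly supported law is the posterior of some prior, as one sees on dividing by the likelihood. Compactness only makes the equations classical: no bound below depends on the size of the support.

The sampler of \cite{DOT} inserts \eqref{eq:mix} in the reverse SDE
\[
dZ_\tau=\bigl(\tfrac12Z_\tau+s(Z_\tau,T-\tau)\bigr)d\tau+\C^{1/2}dB_\tau,\qquad Z_0\sim\N(0,\C),
\]
where $\C$ is positive definite. The score of a law is $-(x-e^{-t/2}\hat x)/(1-e^{-t})$, where $\hat x$ is the conditional mean of a sample $z$ given $e^{-t/2}z+\N(0,(1-e^{-t})\C)=x$.

We use the standard passage to stochastic localization \cite{Eldan,Montanari}. Change coordinates so that $\C=I$, write $\mu$ for $\mu^y$, and put
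\[
t=T-\tau,\qquad r=(e^t-1)^{-1},\qquad X_r=e^{t/2}Z_\tau,\qquad \eta_r=rX_r .
\]
Then $\hat x=m(r,\eta_r)$, where
\[
m=\nabla_\eta F,\qquad F(r,\eta)=\log\int e^{\eta\cdot z-r|z|^2/2}\,\mu(dz).
\]
The product rule shows that $\eta$ has unit diffusion, with drift equal to the weighted average of the two conditional means. This form is preserved by translations and dilations of $z$. We may thus assume
\[
\nu^y=\N(0,\Sigma),\qquad \lambda_{\max}(\Sigma)=1,\qquad\lambda_{\min}(\Sigma)=1/\chi ,
\]
where $\chi$ is the condition number of $\C^{-1/2}\Gp\C^{-1/2}$. Distances are now measured in units of the largest standard deviation of $\nu^y$. If $\C\propto\Gp$, then $\chi=1$ and $|\cdot|$ is the Mahalanobis norm.

Write $\beta=1-\alpha$ and $\gamma=2\alpha-1$. We take $T=\infty$, the horizon at which unregularized sampling is exact. The sampler becomes
\begin{equation}\label{eq:sde}
d\eta_r=\bigl(\beta\,m(r,\eta_r)+G_r\eta_r\bigr)dr+dW_r,\qquad \eta_0=0,\qquad G_r=\alpha\Sigma(I+r\Sigma)^{-1}.
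\end{equation}
The drift is globally Lipschitz. The output is $X_\infty=\lim_{r\to\infty}X_r$, which exists and lies in the support of $\mu$ by Lemma \ref{lem:late}. In particular, no tail bound is possible unless $\mu$ has some mass near the origin.

\begin{definition}
For $0<p<1$ and $L\ge0$, let $\mathcal P(p,L)$ be the set of compactly supported laws with $\mu(\{|z|\le L\})\ge p$. The worst-case tail is
\[
\T_\alpha(R)=\sup_{\mu\in\mathcal P(p,L)}\P(|X_\infty|\ge R).
\]
We also set $D=n+L^2+\log(1/p)$.
\end{definition}

\subsection{Probabilistic tools}

Constants $C$ may change from line to line and depend only on $\alpha$, unless stated otherwise. For a process $U$ we write $U_r^*=\sup_{s\le r}|U_s|$. We use two standard facts about a continuous local martingale $N$ with $N_0=0$ \cite{RY}. First, $N=B_{\langle N\rangle}$ for a Brownian motion $B$ on a possibly enlarged space. Second,
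\begin{equation}\label{eq:zeta}
\zeta(N):=\sup_r\bigl(N_r-\tfrac12\langle N\rangle_r\bigr)\quad\text{satisfies}\quad\P(\zeta(N)>u)\le e^{-u}.
\end{equation}

Call a random variable $\Xi\ge0$ \emph{light} if $\E e^{\Xi/C}\le e^D$. Then $\E\Xi\le CD$. Sums of a fixed number of light variables are light, by convexity. Examples are $D$, $\zeta(N)$, and $(W_{r_1}^*)^2$ when $r_1$ depends only on $\alpha$.

For lower bounds we use the data-processing inequality in the form
\begin{equation}\label{eq:entropy}
\log\P(\Omega)\ge-\frac{\KL(\widetilde\P\,\|\,\P)+\log2}{\widetilde\P(\Omega)} .
\end{equation}

\subsection{Constraints on the learned score}

Let $\mu\in\mathcal P(p,L)$ and define
\[
\Phi(r,x)=-\frac1r\log\int e^{-r|x-z|^2/2}\mu(dz)=\frac{|x|^2}2-\frac{F(r,rx)}r .
\]
Then $\nabla\Phi=x-m(r,rx)$. The law $e^{r\Phi-r|x-z|^2/2}\mu(dz)$ has mean $m$ and nonnegative entropy relative to $\mu$, so Jensen's inequality gives $\Phi\ge\frac12|\nabla\Phi|^2$. With $\ell_r=F(r,\eta_r)$ and $m_r=m(r,\eta_r)$, this says
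\begin{equation}\label{eq:K}
K_r:=m_r\cdot\eta_r-\tfrac r2|m_r|^2-\ell_r\ge0 .
\end{equation}
Restricting the integral to $\{|z|\le L\}$, and using $\Phi\ge0$, we also get
\begin{equation}\label{eq:ell}
\log p-L|\eta_r|-\tfrac r2L^2\le\ell_r\le\tfrac r2|X_r|^2 .
\end{equation}
It follows that
\begin{equation}\label{eq:growth}
\Phi(r,X_r)\le\frac{(|X_r|+L)^2}2+\frac{\log(1/p)}r,\qquad
|m_r|\le2|X_r|+L+\sqrt{\frac{2\log(1/p)}r}.
\end{equation}

Since $e^F$ solves the backward heat equation, $d\ell=m\cdot d\eta-\frac12|m|^2dr$. This is the computation of \cite[Lemma 1]{Az}, with the point mass $\delta_0$ as reference law. Hence
\begin{equation}\label{eq:ito}
\ell_r=M_r-\frac\gamma2V_r+\int_0^rm_s\cdot G_s\eta_s\,ds,\qquad M_r=\int_0^rm_s\cdot dW_s,\quad V=\langle M\rangle .
\end{equation}
For $r\le1/2$, equation \eqref{eq:sde}, the bound $\|G_r\|\le1$ and Cauchy--Schwarz give
\begin{equation}\label{eq:etastar}
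\eta_r^*\le2\bigl(W_r^*+\sqrt{rV_r}\bigr).
\end{equation}
The last term of $\ell_r$ in \eqref{eq:ito} is at most $\sqrt{rV_r}\,\eta^*_r$. By \eqref{eq:ell}, for $r\le1/2$,
\begin{align}
M_r-\frac\gamma2V_r&\ge\log p-\frac r2L^2-2\bigl(L+\sqrt{rV_r}\bigr)\bigl(W_r^*+\sqrt{rV_r}\bigr)\label{eq:fine}\\
&\ge-3D-2(W_r^*)^2-4rV_r .\label{eq:coarse}
\end{align}

\section{Tails of the regularized sampler}

Let $e_1$ be a unit vector with $\Sigma e_1=e_1$. The simplest learned posterior containing an outlier is
\[
\mu_R=p\,\delta_0+(1-p)\,\delta_{Re_1}.
\]
As $t\to0$, the geometric mixture of the noised versions of $\mu_R$ and $\nu^y$ gives the outlier the odds $((1-p)/p)^{1-\alpha}e^{-\alpha R^2/2}$. The sampler suppresses it far less. For $\alpha>1/2$, define
\[
\kappa(\alpha)=\frac14\Bigl(2\alpha-1-2\alpha(1-\alpha)\log\frac\alpha{1-\alpha}\Bigr)>0 .
\]

\begin{theorem}\label{thm:main}
Fix $n$, $\Sigma$, $p$ and $L$.
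\begin{enumerate}
\item[(i)] If $0<\alpha<1/2$, then $\T_\alpha(R)\to1-p^{1-2\alpha}$ as $R\to\infty$.
\item[(ii)] If $\alpha=1/2$, then
\[
C_p^{-1}R^{-2/3}\le\T_\alpha(R)\le CD\,(1+\log\chi)^{1/3}R^{-2/3}.
\]
The upper bound holds for all $R>0$. The lower bound holds for large $R$, with $C_p$ depending only on $p$.
\item[(iii)] If $1/2<\alpha<1$ and $\chi=1$, then
\[
\lim_{R\to\infty}\frac{-2\log\T_\alpha(R)}{R^2}=\kappa(\alpha).
\]
Moreover, for every $\kappa'<\kappa(\alpha)$ there is $C=C(\alpha,\kappa')$ such that
\begin{equation}\label{eq:mgf}
\E\exp\bigl(\kappa'|X_\infty|^2/2\bigr)\le e^{CD}\qquad\text{for all }\mu\in\mathcal P(p,L).
\end{equation}
\end{enumerate}
The three lower bounds on $\T_\alpha$ are attained by $\mu_R$, for every $\Sigma$.
\end{theorem}

\begin{remark}
We have $\kappa(\alpha)\sim(2\alpha-1)^3/6$ as $\alpha\downarrow1/2$, and $\kappa(\alpha)\to1/4$ as $\alpha\uparrow1$. The table compares the standard deviations that govern the decay of the outlier probability.
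\[
\begin{array}{l|cccc}
\alpha&0.55&0.6&0.75&0.9\\\hline
\text{geometric mixture, }\alpha^{-1/2}&1.35&1.29&1.15&1.05\\
\text{sampler, }\kappa(\alpha)^{-1/2}&77&27&6.7&3.1
\end{array}
\]
If $\chi=1$ and $A$ is not injective, the two atoms can be chosen to differ by an element of $\ker A$. The measurement then leaves their prior weights unchanged.
\end{remark}

The proof uses three lemmas. The first controls the late part of the trajectory. The mixed potential in its proof, and the use of posterior entropy to control its time derivative, are also central in \cite{LZ}. Here the Gaussian component lets us make the estimate quantitative and uniform in $\mu$.

\begin{lemma}\label{lem:late}
The limit $X_\infty$ exists almost surely and lies in $\operatorname{supp}\mu$. For each $0<r_0\le1$ there is a variable $\Xi$, light conditionally on the past at time $r_0$, such that
\[
\frac{|X_\infty|^2}{1+\log\chi}+|X_\infty-X_\chi|^2\le C\Bigl(|X_{r_0}|^2+\frac{D+\Xi}{r_0}\Bigr).
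\]
\end{lemma}

\begin{proof}
Put $J=(I+r\Sigma)^{-1}$ and $\En(r,x)=\beta\Phi+\frac\alpha2x\cdot Jx$. Equation \eqref{eq:sde} reads
\begin{equation}\label{eq:gradient}
dX_r=-r^{-1}\nabla\En\,dr+r^{-1}dW_r .
\end{equation}
Differentiation under the integral gives
\[
\partial_r\Phi+\frac{\Delta\Phi}{2r^2}=-\frac1r\Bigl(\Phi-\frac12|\nabla\Phi|^2\Bigr)+\frac n{2r^2}.
\]
Also $r\,\partial_rJ=-J(I-J)$ and $\operatorname{tr}J\le n$. Along the trajectory, therefore,
\[
d\En\le-\frac{\mathcal K+|\nabla\En|^2}r\,dr+\frac n{2r^2}\,dr+\frac{\nabla\En}r\cdot dW,
\]
where $\mathcal K=\beta(\Phi-\frac12|\nabla\Phi|^2)+\frac\alpha2x\cdot J(I-J)x\ge0$. For $r\ge\chi$ we have $J\preceq I/2$, so $\mathcal K\ge\frac\alpha2|Jx|^2$ and
\[
\En=\mathcal K+\frac1{2\beta}|\nabla\En-\alpha Jx|^2+\frac\alpha2|Jx|^2\le\frac2\beta\Bigl(\mathcal K+\frac12|\nabla\En|^2\Bigr).
\]
Let $\omega(r)=\max\{1,(r/\chi)^{\beta/2}\}$, and set
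\[
\mathcal I_r=\int_{r_0}^r\frac\omega s|\nabla\En|^2ds,\qquad N_r=\int_{r_0}^r\frac\omega s\nabla\En\cdot dW .
\]
Since $\int_{r_0}^\infty\omega s^{-2}ds\le2/r_0$, the preceding inequalities yield
\[
\omega(r)\En(r,X_r)+\tfrac12\mathcal I_r\le\En(r_0,X_{r_0})+n/r_0+N_r .
\]
We have $\langle N\rangle\le\mathcal I/r_0$, so $N\le\mathcal I/4+2\zeta/r_0$ with $\zeta=\zeta(r_0N/2)$. By \eqref{eq:growth},
\[
\omega(r)\En(r,X_r)+\tfrac14\mathcal I_r\le\mathcal B:=|X_{r_0}|^2+(D+2\zeta)/r_0\qquad(r\ge r_0).
\]
In particular $|X_1|^2\le4\mathcal B/\alpha$. For $1\le r\le\chi$, Cauchy--Schwarz gives
\[
\Bigl(\int_r^\infty|\nabla\En|\frac{ds}s\Bigr)^2\le4\mathcal B\int_r^\infty\frac{ds}{s\,\omega}=4\mathcal B\Bigl(\log\frac\chi r+\frac2\beta\Bigr).
\]
By \eqref{eq:gradient}, $X_r$ converges, and the estimate holds with
\[
\Xi=\zeta+\Bigl|\int_1^\infty\frac{dW_s}s\Bigr|^2+\Bigl|\int_\chi^\infty\frac{dW_s}s\Bigr|^2 .
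\]
Finally, $\frac\beta2\operatorname{dist}(X_r,\operatorname{supp}\mu)^2\le\En\le\mathcal B/\omega\to0$.
\end{proof}

The second lemma is a rough bound on the early part of the trajectory.

\begin{lemma}\label{lem:early}
If $\alpha>1/2$ and $r_1$ depends only on $\alpha$, then $(\eta_{r_1}^*)^2$ is light.
\end{lemma}

\begin{proof}
At $r_0=\gamma/16$, inequality \eqref{eq:coarse} gives $\frac\gamma4V_{r_0}\le M_{r_0}+3D+2(W_{r_0}^*)^2$. Since $M\le\frac\gamma8V+\frac4\gamma\zeta(\gamma M/4)$, the variable $V_{r_0}$ is light. So is $(\eta^*_{r_0})^2$, by \eqref{eq:etastar}. On $[r_0,r_1]$ the drift is at most $C(|\eta|+\sqrt D)$ by \eqref{eq:growth}, and Gronwall's inequality finishes the proof.
\end{proof}

The third lemma produces the sharp constant. Let $\alpha>1/2$ and $\Sigma=I$, so that $G_r=gI$ with $g=\alpha/(1+r)$. Given scalar functions $a,b,c$ of $r$, put
\[
\Psi=a\ell+\tfrac b2|\eta|^2,\qquad U=am+b\eta .
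\]
By \eqref{eq:sde}, \eqref{eq:K} and \eqref{eq:ito},
\begin{equation}\label{eq:Psi}
\begin{split}
d\Psi={}&U\cdot dW-\tfrac12|U|^2dr+\bigl(\tfrac n2b-cK-(c-a')\ell\bigr)dr\\
&+\tfrac12\bigl(Q_{11}|m|^2+2Q_{12}\,m\cdot\eta+Q_{22}|\eta|^2\bigr)dr,
\end{split}
\end{equation}
where $Q$ is the symmetric $2\times2$ matrix with entries
\[
Q_{11}=a^2-\gamma a-rc,\qquad Q_{12}=ab+ag+\beta b+c,\qquad Q_{22}=b^2+2gb+b'.
\]
The functions $c$ and $c-a'$ act as multipliers for the constraints \eqref{eq:K} and \eqref{eq:ell}, as in the S-procedure of control theory \cite{PT}.

To choose them, let $r_*=\gamma/\beta$ be the time at which $g=\beta$, and define
\begin{equation}\label{eq:path}
w=(g-\beta)_+,\qquad\varphi'=2\beta+g\varphi+w,\quad\varphi(0)=0,\qquad H(r)=\int_0^rw^2 .
\end{equation}
The lower bound will steer $\eta$ along $\frac R2\varphi\,e_1$ by giving the noise the drift $\frac R2w\,e_1$. This holds $X_r$ midway between the atoms of $\mu_R$ until time $r_*$, after which the learned score prevails unaided. Indeed, $\varphi(r)=r$ on $[0,r_*]$. On $[r_*,\infty)$ the function $k=2r-\varphi$ solves $k'=g(k+2)$, with $k(r_*)=r_*$ and $k'(r_*)=1$. There $k+2$ is a multiple of $(1+r)^\alpha$, which is increasing and concave. Hence $r\le\varphi<2r$ for all $r>0$. Integration gives
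\begin{equation}\label{eq:H}
H(r)=\frac{\alpha^2r}{1+r}-2\alpha\beta\log(1+r)+\beta^2r\quad(r\le r_*),\qquad H(r_*)=4\kappa(\alpha).
\end{equation}

\begin{lemma}\label{lem:cert}
Write $\kappa=\kappa(\alpha)$. The continuous, piecewise smooth functions
\[
a=\frac{w\varphi-H}{2k},\qquad b=\frac{w-2a}\varphi,\qquad c=\frac{\beta w-ak'}k\qquad(r>0)
\]
satisfy $b\ge0$, $c\ge0$ and $Q\preceq0$. In addition:
\begin{enumerate}
\item[(a)] on $(0,r_*)$, we have $a\le\beta\gamma$, $b\le\gamma^2/r$ and $c\ge a'$;
\item[(b)] on $(r_*,\infty)$, we have $a<0$, $c=a'$ and $ra+r^2b\ge\kappa$, and $b$ is integrable.
\end{enumerate}
\end{lemma}

\begin{proof}
On $(0,r_*)$ we have $k=\varphi=r$, so $b=H/r^2$. This is at most $\gamma^2/r$ because $w\le w(0)=\gamma$. By \eqref{eq:H},
\[
rc=\beta w-a=\frac{H-\gamma rw}{2r}=\frac{\alpha\beta}{2r}\int_0^r\Bigl(\frac s{1+s}\Bigr)^2ds .
\]
Thus $rc$ is increasing and lies in $[0,\beta/2]$. Consequently $a=\beta w-rc$ is decreasing and lies in $[-\beta/2,\beta\gamma]$. This proves (a). If $a\ge0$, then $Q_{11}\le a(a-\gamma)\le0$. If $a<0$, then $rc\ge|a|$, and $Q_{11}\le|a|(|a|-2\beta)\le0$.

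On $(r_*,\infty)$ we have $a=-2\kappa/k$, $b=4\kappa/(k\varphi)$ and $c=a'>0$. Hence $b=O(r^{-1-\alpha})$ and $ra+r^2b=2\kappa r/\varphi\ge\kappa$. This proves (b). Here $rg\ge\gamma$, and $4\kappa\le\gamma$, so
\[
Q_{11}=|a|\Bigl(\frac{2\kappa}k+\gamma-rg-\frac{2rg}k\Bigr)\le0 .
\]

It remains to show that $Q$ annihilates the vector $(2,\varphi)$, for then its quadratic form is $Q_{11}|m-2\eta/\varphi|^2\le0$. The definitions give
\[
2a+b\varphi=w,\qquad4a(\varphi-r)+b\varphi^2=H .
\]
By the first identity and \eqref{eq:path},
\[
2Q_{11}+\varphi Q_{12}=a(\varphi'-2)+\beta w-ck=0 .
\]
Differentiating the second gives
\[
4a(g\varphi-\gamma)+2b\varphi(2\beta+g\varphi)+b'\varphi^2+w^2=-4a'(\varphi-r).
\]
Adding $4c(\varphi-r)$ to both sides, we obtain
\[
4Q_{11}+4\varphi Q_{12}+\varphi^2Q_{22}=4(c-a')(\varphi-r).
\]
The right-hand side vanishes on both intervals. Since $\varphi>0$, it follows that $2Q_{12}+\varphi Q_{22}=0$ as well.
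\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, upper bounds]
Write $M=B_V$ with $B$ a Brownian motion.

(i) Fix $v,\varepsilon>0$ and let $\Omega=\{W_{r_0}^*\le r_0^{1/4}\}$. By Doob's inequality, $\P(\Omega^c)\le n\sqrt{r_0}$. If $r_0$ is small, then on $\Omega$ the right-hand side of \eqref{eq:fine} exceeds $\log p-\varepsilon$ whenever $r\le r_0$ and $V_r\le v$. Hence
\[
\P(\Omega,\ V_{r_0}\ge v)\le\P\bigl(B_u+|\gamma|u/2\ge\log p-\varepsilon\text{ for all }u\le v\bigr).
\]
On $\Omega\cap\{V_{r_0}<v\}$, inequality \eqref{eq:etastar} bounds $|X_{r_0}|$ independently of $\mu$. By Lemma \ref{lem:late}, this event contributes $o(1)$ to $\P(|X_\infty|\ge R)$, uniformly in $\mu$. Let $R\to\infty$, then $r_0\to0$, then $v\to\infty$ and $\varepsilon\to0$. A Brownian motion with drift $|\gamma|/2$ stays above $\log p$ with probability $1-p^{|\gamma|}$, which is the claimed bound.

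(ii) Let $r_0\le1/2$ and $\Omega=\{W^*_{r_0}\le1\}$, so that $\P(\Omega^c)\le nr_0$. On $\Omega\cap\{V_{r_0}\ge r_0^{-2}\}$, inequality \eqref{eq:coarse} gives $B_u+4r_0u\ge-5D$ for all $u\le r_0^{-2}$. By scaling, this has probability
\[
\P\Bigl(\min_{u\le1}(B_u+4u)\ge-5Dr_0\Bigr)\le CDr_0,
\]
because the minimum has a bounded density. On $\Omega\cap\{V_{r_0}<r_0^{-2}\}$ we have $|X_{r_0}|^2\le16r_0^{-3}$ by \eqref{eq:etastar}. Also $\P(D+\Xi>r_0^{-2})\le CDr_0^2$. Lemma \ref{lem:late} now gives, for an absolute constant $C_1$,
\[
\P\bigl(|X_\infty|^2\ge C_1(1+\log\chi)r_0^{-3}\bigr)\le CDr_0 .
\]
This is trivial for $r_0>1/2$. Take $r_0^3=C_1(1+\log\chi)/R^2$.

(iii) Fix $0<\theta<1$, and let constants depend on $\theta$ too. On $[r_0,\infty)$ we use $\theta$ times the functions of Lemma \ref{lem:cert}. This replaces $Q$ by $\theta Q-\theta(1-\theta)(a,b)^\top(a,b)\preceq0$.

That choice of $b$ is not integrable at zero, so we modify it on $[0,r_0)$. Fix $b_0\in(\theta\gamma^2,\gamma^2)$, define $\varepsilon>0$ by $b_0/(r_0+\varepsilon)=\theta\gamma^2/r_0$, and set
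\[
a=\beta\gamma,\qquad b=b_0/\varrho,\qquad c=0,\qquad\text{where }\varrho=r+\varepsilon .
\]
Then
\[
Q_{11}=-\alpha\beta\gamma^2,\qquad\varrho\,Q_{12}=2\alpha\beta b_0+O(r_0),\qquad\varrho^2Q_{22}=-b_0(1-b_0)+O(r_0).
\]
Since $\gamma^2+4\alpha\beta=1$, we get $\varrho^2\det Q=\alpha\beta b_0(\gamma^2-b_0)+O(r_0)$. Thus $Q\preceq0$ on $[0,r_0)$ for a sufficiently small $r_0=r_0(\alpha,\theta)<r_*$.

By Lemma \ref{lem:cert}(a), both $a$ and $b$ jump downwards at $r_0$. The jump of $\Psi$ is therefore at most $C\ell_{r_0}^-$, where $\ell^-=\max\{-\ell,0\}$. The coefficient $c-a'$ is bounded, nonnegative and zero after $r_*$, and $b$ is now integrable. Integrating \eqref{eq:Psi} from $\Psi_0=0$ and using \eqref{eq:K} and \eqref{eq:ell}, we find
\[
\Psi_r\le\zeta+C\bigl(D+L\eta^*_{r_*}\bigr),\qquad\zeta=\zeta\Bigl(\int U\cdot dW\Bigr).
\]
For $r>r_*$, Lemma \ref{lem:cert}(b) and the upper bound in \eqref{eq:ell} give $\Psi_r\ge\theta\kappa|X_r|^2/2$. Lemma \ref{lem:early} and Young's inequality show that $\E\exp(jL\eta_{r_*}^*)\le e^{C_jD}$ for each fixed $j$. By H\"older's inequality and \eqref{eq:zeta},
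\[
\E e^{\theta^3\kappa|X_\infty|^2/2}\le\bigl(\E e^{\theta\zeta}\bigr)^\theta\Bigl(\E e^{C(D+L\eta^*_{r_*})/(1-\theta)}\Bigr)^{1-\theta}\le e^{C'D}.
\]
This proves \eqref{eq:mgf}, and Markov's inequality bounds $\T_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, lower bounds]
Take $\mu=\mu_R$ and $\psi(x)=e^x/(1+e^x)$. In the time $u=R^2r$, the log-odds of the outlier are
\[
Y_u=Y_0+R\,e_1\cdot\eta_r-u/2,\qquad Y_0=\log\frac{1-p}p,
\]
and $m_r=R\psi(Y_u)e_1$. For a Brownian motion $B$,
\begin{equation}\label{eq:odds}
dY_u=\Bigl(\beta\psi(Y_u)-\frac12+\alpha\frac{Y_u-Y_0+u/2}{R^2+u}\Bigr)du+dB_u .
\end{equation}
If $Y$ is bounded below, then $e_1\cdot X_\infty\ge R/2$, and so $X_\infty=Re_1$ by Lemma \ref{lem:late}. With $B$ fixed, Gronwall's inequality shows that $Y$ converges locally uniformly, as $R\to\infty$, to the solution of $d\bar Y=(\beta\psi(\bar Y)-\frac12)du+dB$.

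(i) Here $\gamma<0$, and It\^o's formula shows that $(1+e^{\bar Y})^\gamma$ is a bounded martingale starting at $p^{|\gamma|}$. By optional stopping, $\bar Y$ exceeds any given level with probability at least $1-p^{|\gamma|}$. Choose $y_1\ge Y_0$ with $\vartheta:=\beta\psi(y_1)-\frac12>0$. Above $y_1$ the drift in \eqref{eq:odds} is at least $\vartheta$, for every $R$. After reaching $y_1+h$, the process $Y$ therefore stays above $y_1$ with probability at least $1-e^{-2\vartheta h}$. Let $R\to\infty$ and then $h\to\infty$.

(ii) Let $h=R^{2/3}$ be large. The process $Y$ reaches $Y_0+1$ with probability bounded below, because $\bar Y$ exceeds that level with positive probability. While $Y\ge Y_0$, its drift is at least
\[
-\frac{1-\psi(Y)}2+\frac u{4(R^2+u)},
\]
and hence $\log(1+e^Y)$ is a local submartingale. By optional stopping, $Y$ reaches $2h$ with probability at least $1/(C_ph)$.

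Let $\tau$ be the hitting time, and put $\widetilde Y_s=Y_{\tau+h^2s}/h$ and $f(s)=\int_0^s\frac v{1+v}dv$. Since $R^2=h^3$, there is a Brownian motion $\widetilde B$, independent of the past at $\tau$, such that
\[
\widetilde Y_s\ge2+\widetilde B_s+\tfrac14f(s)-h\int_0^se^{-h\widetilde Y_v}dv
\]
until $Y$ returns to $Y_0$. The event $\{\widetilde B_s\ge-\frac12-\frac18f(s)\text{ for all }s\}$ has positive probability, which does not depend on $R$. For large $h$ we have $h\int_0^\infty e^{-h(1+f/8)}<\frac12$. On that event $\widetilde Y$ can then never reach the curve $1+f/8$, so $Y$ is bounded below. The scaling used here is that of Brownian motion with a parabolic drift \cite{Groeneboom}.

(iii) Return to the time $r$, and write $\psi_r=\psi(Y_{R^2r})$. By \eqref{eq:sde}, \eqref{eq:path} and variation of constants,
\[
\Delta_r:=\frac{2R^{-1}e_1\cdot\eta_r-\varphi(r)}{(1+r)^\alpha}
=\int_0^r\frac{2R^{-1}e_1\cdot dW_s-\bigl(w+2\beta(1-\psi_s)\bigr)ds}{(1+s)^\alpha}.
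\]
Fix $\varepsilon>0$. Set $w_\varepsilon=w+2\cdot\mathbf 1_{[0,\varepsilon]}$ and $j=\frac\alpha2\int_0^\varepsilon(1+s)^{-\alpha}ds$, and let
\[
\Omega=\Bigl\{\sup_r\Bigl|\int_0^r\frac{2R^{-1}e_1\cdot dW_s-w_\varepsilon\,ds}{(1+s)^\alpha}\Bigr|\le j\Bigr\}.
\]
On $\Omega$ we have $\Delta_r\ge3j-2\int_\varepsilon^r(1-\psi_s)ds$ for $r\ge\varepsilon$. As long as $\Delta_s\ge j$, the inequality $\varphi(s)\ge s$ gives
\[
1-\psi_s\le\exp\bigl(-Y_0-R^2j(1+s)^\alpha/2\bigr).
\]
For large $R$ the integral of this bound over $(0,\infty)$ is less than $j$. Thus $\Delta_r>j$ for all $r\ge\varepsilon$, and $X_\infty=Re_1$ on $\Omega$.

Let $\widetilde\P$ give $W$ the drift $\frac R2w_\varepsilon e_1$. Then $\KL(\widetilde\P\,\|\,\P)=\frac{R^2}8\int w_\varepsilon^2$. Since $\int_0^\infty(1+s)^{-2\alpha}ds<\infty$, Doob's inequality gives $\widetilde\P(\Omega)\to1$. By \eqref{eq:entropy},
\[
\limsup_{R\to\infty}\frac{-2\log\P(X_\infty=Re_1)}{R^2}\le\frac14\int_0^\infty w_\varepsilon^2 .
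\]
As $\varepsilon\to0$, the right-hand side tends to $\kappa(\alpha)$ by \eqref{eq:H}.
\end{proof}

\section{Influence of the condition number}

With its largest variance fixed, a Gaussian becomes more concentrated when its other variances decrease. One might expect it to become a stronger regularizer. In the worst case it becomes a weaker one.

\begin{theorem}\label{thm:cond}
Let $1/2<\alpha<1$. There is $C=C(\alpha)$ such that, for every $n$, $\Sigma$, $p$, $L$ and every $\mu\in\mathcal P(p,L)$,
\begin{equation}\label{eq:mgfchi}
\E\exp\Bigl(\frac{|X_\infty|^2}{C(1+\log\chi)}\Bigr)\le e^D .
\end{equation}
The logarithm is necessary for every $\Sigma$:
\[
\frac1{C(1+\log\chi)}\le\liminf_{R\to\infty}\frac{-\log\T_\alpha(R)}{R^2}\le\limsup_{R\to\infty}\frac{-\log\T_\alpha(R)}{R^2}\le\frac C{1+\log\chi}.
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:late} with $r_0=1$ and Lemma \ref{lem:early} with $r_1=1$ give \eqref{eq:mgfchi}, and hence the first inequality. For the last one we may assume that $S:=\log\chi\ge16$ is large in terms of $\alpha$. Otherwise the bound obtained from $\mu_R$ suffices.

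Let $e_2$ be a unit vector with $\Sigma e_2=e_2/\chi$. Put $\varepsilon=S^{-1/2}$ and
\[
\Lambda=\{ue_1+(1-\varepsilon u)e_2:\ |u|\le2/\varepsilon\},\qquad\mu=p\,\delta_0+(1-p)\operatorname{Unif}(R\Lambda).
\]
The Gaussian score pulls the sample towards the $e_1$-axis, while the learned score pulls it towards the slightly tilted segment. We show that together they carry it a distance of order $R\sqrt S$.

\emph{Step 1: the interval $[0,1]$.} Let $\Omega=\{|X_1-4Re_1|\le\sqrt R\}$. Let $\widetilde\P$ be the law under which $\eta_r-4Rre_1$ is a Brownian motion on $[0,1]$. Then $\widetilde\P(\Omega)\to1$, and Girsanov's theorem gives
\[
\KL(\widetilde\P\,\|\,\P)=\frac12\,\widetilde\E\int_0^1|4Re_1-\beta m_r-G_r\eta_r|^2dr .
\]
For $r\le\varepsilon^2$ use $|m_r|\le3R/\varepsilon$. For $r\ge\varepsilon^2$ use \eqref{eq:growth}, which gives $\widetilde\E|m_r|^2\le C(R^2+D/r)$. The divergence is thus at most $C(R^2+D\log S)$. By \eqref{eq:entropy}, $\P(\Omega)\ge e^{-CR^2}$ for all large $R$, with $C$ independent of $S$.

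\emph{Step 2: the interval $[1,\chi]$.} Let $\Pi$ be the orthogonal projection onto the line containing $\Lambda$. In the time $s=\log r\in[0,S]$, consider
\[
x'=\beta(\Pi x-x)-\alpha(I+e^s\Sigma)^{-1}x,\qquad x(0)=4e_1 .
\]
Write $x=x_1e_1+x_2e_2$, $x_3=1-\varepsilon x_1-x_2$ and $\tilde\beta=\beta/(1+\varepsilon^2)$. Then
\begin{gather*}
x_1'=\tilde\beta\varepsilon x_3-\frac{\alpha x_1}{1+e^s},\qquad x_2'=\tilde\beta x_3-\frac{\alpha x_2}{1+e^{s-S}},\\
x_3'=-\beta x_3+\frac{\alpha\varepsilon x_1}{1+e^s}+\frac{\alpha x_2}{1+e^{s-S}} .
\end{gather*}
The initial values and the off-diagonal coefficients are nonnegative, so $x_1,x_2,x_3\ge0$. Since $\int_0^\infty(1+e^s)^{-1}ds=\log2$, the first equation gives
\[
\min x_1\ge2,\qquad\max x_1\le2x_1(S),\qquad\tilde\beta\varepsilon\int_0^Sx_3\le2x_1(S).
\]
The second gives $\frac\alpha2\int_0^Sx_2\le\tilde\beta\int_0^Sx_3$. Consequently
\[
S=\int_0^S(\varepsilon x_1+x_2+x_3)\,ds\le\Bigl(2+\frac8{\alpha\beta}\Bigr)\sqrt S\,x_1(S),
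\]
and so $x_1(S)\ge\sqrt S/C$.

Along this path $|x-\Pi x|\le1$ and $|x|\ge2$, and the first coordinate of $\Pi x$ lies in $[0,1/\varepsilon]$. Hence $\Pi x$ is the unique nearest point of $\{0\}\cup\Lambda$ for all $x$ in a compact neighbourhood of the path. By Laplace's principle, $R^{-1}m(r,rRx)\to\Pi x$ uniformly on this neighbourhood and for $r\in[1,\chi]$. The noise in the equation for $X/R$ is of size $1/R$. Gronwall's inequality applied to \eqref{eq:gradient} therefore shows that, conditionally on $\Omega$, $X_\chi/R\to x(S)$ in probability.

\emph{Step 3: the interval $[\chi,\infty)$.} By Lemma \ref{lem:late} with $r_0=1$, we have $|X_\infty-X_\chi|\le CR$ with conditional probability tending to one. As $S$ is large, the three steps give
\[
\T_\alpha\bigl(R\sqrt S/C\bigr)\ge\tfrac12e^{-CR^2}
\]
for all large $R$. This is the last inequality of the theorem.
\end{proof}

\begin{remark}
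Suppose that $\C=I$, that the Gaussian prior has a trace-class covariance of infinite rank, and that the number of measurements is fixed. Then $\chi\to\infty$ under refinement of the discretization. By Theorem \ref{thm:cond}, no fixed $\alpha<1$ keeps the worst-case tail exponent bounded away from zero. The choice $\C\propto\Gp$ gives the exponent $\kappa(\alpha)$ in the Mahalanobis norm on every mesh. It can be made before training, because $\Gp$ does not depend on $y$.
\end{remark}

\section{Discussion and Conclusions}

Averaging with a Gaussian score enforces Gaussian tails, uniformly over the learned posterior, exactly when the Gaussian has more than half of the weight. Even then the exponent is much smaller than the geometric mixture suggests, and it deteriorates logarithmically with ill-conditioning. The weights singled out in \cite{DOT} are $0.35$ for SSIM, $0.5$ as a compromise and $0.6$ for PSNR. They lie in three different regimes of Theorem \ref{thm:main}, although their reported reconstruction errors are similar.

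A small-time analysis cannot detect this difference. For $\alpha=1/2$ the choice of an outlier is made at $r\asymp R^{-2/3}$, where the diffusion noise is still large. The weak tails are not forced by the class $\mathcal P(p,L)$ either. Starting the unregularized equation from $\eta=0$ at time $r=\alpha$ samples the law proportional to $e^{-\alpha|z|^2/2}\mu(dz)$, whose tail is at most $p^{-1}e^{-\alpha(R^2-L^2)/2}$. This is a different regularization, based on the tilting identity exploited in \cite{BH}.

Our results have some limitations. They are worst-case statements, in which the extremal law depends on $R$. They concern exact scores in continuous time with $T=\infty$. For a fixed $\mu$, the finite-horizon output converges to ours in total variation, because the initial value tends to zero and the transition kernel of \eqref{eq:sde} is continuous in total variation. The lower bounds therefore persist when $T$ is large in terms of $R$. Network error and time discretization are not treated. The sharp constants in Theorem \ref{thm:main}(ii) and Theorem \ref{thm:cond} remain open.

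\end{document}
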